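\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\g}{\gamma}
\newcommand{\ve}{\varepsilon}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\BIN}{BIN}
\DeclareMathOperator{\BER}{BER}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Minimax Rate of Uniformity Tests Based on the Domination Number of Interval Catch Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The domination number of an interval catch digraph (ICD) has been proposed as a statistic for testing uniformity. We determine how powerful such a test can be when the proximity regions are chosen in the best possible way. The regions may be any intervals whose end points are nondecreasing functions of the base point; this includes the class cover, parameterized and central ICDs. We prove that, against H\"older alternatives of smoothness $s>3/4$, the minimax separation rate of one- and two-sided domination tests is $n^{-4s/(12s+1)}$, up to logarithmic factors. This is faster than the rate $n^{-1/4}$ of the classical spacings tests and slower than the unrestricted rate $n^{-2s/(4s+1)}$, and its exponent tends to $1/3$ as $s$ grows. The rate is attained by an explicit new ICD whose null distribution is asymptotically binomial. The lower bound holds for all the ICDs in the class. We also show that the existing test based on the parameterized ICD has asymptotically no power against any fixed positive Lipschitz density.
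\end{abstract}

\section{Introduction}
\label{sec:intro}

An interval catch digraph (ICD) attaches to each point $x$ of a finite subset of the line an interval $N(x)$ containing $x$, and has an arc from $x$ to every other point that lies in $N(x)$ (\cite{maehara}, \cite{prisner}). Its domination number is the least number of these intervals needed to cover all the points.

Random ICDs entered statistics through the class cover problem of \cite{cannon}. \cite{priebe} introduced the class cover catch digraph (CCCD) and found the law of its domination number for uniform data on the line. Laws of large numbers, a central limit theorem and results for non-uniform data followed (\cite{devinney}, \cite{xiang}, \cite{ceyhan08}, \cite{cwx}). \cite{cp05} used the domination number of a planar relative of the CCCD to test spatial patterns.

\cite{ceyhan20} obtained the exact and limiting laws for a two-parameter family, the parameterized ICDs (PICDs), and proposed the domination number as a test of uniformity. In his simulations the test was far ahead of its competitors when the density had small gaps at the reference points of the digraph, and far behind them for smooth alternatives. This leaves a basic question about the method. Is the low power a property of the particular regions $N(x)$, or of the domination number itself? How good is the best test of this kind?

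There are two natural benchmarks. Against densities of smoothness $s$, the best of all tests detects deviations of order $n^{-2s/(4s+1)}$ (\cite{ingster}; see \cite{bw} and \cite{kim} for recent accounts). Tests based on symmetric sums of simple spacings detect only deviations of order $n^{-1/4}$, however smooth they are (\cite{chibisov}, \cite{sethuraman}). To our knowledge, no separation rate was known for any test based on a domination number.

We show that the best domination test has the intermediate rate
\begin{equation}
\label{eqn:rate}
\rho_n:=n^{-4s/(12s+1)},
\end{equation}
up to logarithmic factors, for $s>3/4$. For Lipschitz densities the three exponents are $1/4<4/13<2/5$. As $s\to\infty$ they become $1/4<1/3<1/2$.

The exponent has the following explanation. A minimum dominating set is found by a greedy scan from left to right. In $k$ steps the scan can add up $k$ spacings, storing the sum in its own position. The sum fluctuates by $\sqrt k$ mean spacings, so each step must pass over about $\sqrt k$ points to leave room for it. A block of $k^{3/2}$ points therefore yields a nonlinear statistic worth only $k$ observations. With $B$ blocks, a deviation $\rho$ is detected when $k\rho^2\gg B^{-1/2}$ and $\rho\gg B^{-s}$, where $k=(n/B)^{2/3}$. Balancing these gives \eqref{eqn:rate}. Most of our work goes into proving that no other choice of regions does better.

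Our construction borrows the reflected sums of the CUSUM procedure of \cite{page}, and the alternatives in the lower bound are sums of bumps as in \cite{ingster}. The scan is reminiscent of testing with finite memory (\cite{hellman}), where \cite{bgz} found a threshold at the exponent $1/3$ for detecting the bias of a coin. We use no result from that literature.

The digraphs and tests are defined in Section \ref{sec:icd}. Section \ref{sec:picd} treats the PICD test, and Section \ref{sec:upper} constructs a test with rate \eqref{eqn:rate}. Section \ref{sec:sens} bounds the response of the domination number to a change of density, and Section \ref{sec:lower} deduces the lower bound. Section \ref{sec:disc} contains the discussion. Two technical proofs are given in the Supplementary Materials.

\section{Monotone Interval Catch Digraphs}
\label{sec:icd}

A \emph{monotone rule} is a proximity map $N(x)=[L(x),R(x)]\subseteq[0,1]$ in which $L$ and $R$ are nondecreasing and $L(x)\le x\le R(x)$. We say that $x$ \emph{catches} $z$ if $z\in N(x)$. Let $X_1,\ldots,X_n$ be iid with density $f$ on $(0,1)$, and let $\g_n$ be the domination number of their ICD. Omitting end points of the regions, or changing the rule at countably many points, almost surely leaves the digraph unchanged. So we may take $L$ left continuous and $R$ right continuous.

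\subsection{Relation with Other ICD Families}

The PICD splits the line at given reference points. In a cell rescaled to $(0,1)$ it uses
$$
N(x)=(0,\min(1,rx))\ \text{ for } x<c,\qquad N(x)=(\max(0,1-r(1-x)),1)\ \text{ for } x>c .
$$
This is a monotone rule for all $r\ge1$, all $c\in[0,1]$ and all positions of the reference points. The CCCD is the case $(r,c)=(2,1/2)$. The central ICDs and the transformed regions $F^{-1}(N(F(x)))$ discussed in \cite{ceyhan20} are also monotone, and so are the regions $[x-a,x+a]$ of the random geometric graph.

\subsection{Domination Tests and Their Risk}

A \emph{domination test} consists of a monotone rule and an interval of integers, and it accepts $H_o:f\equiv1$ when $\g_n$ lies in the interval. Both are nonrandom and may depend on $n$ in any way. Thus left-sided, right-sided and two-sided tests with arbitrary critical values are included.

Fix $s>0$ and $K>1$, and put $s_0=\lceil s\rceil-1$. Let $\mH(s,K)$ be the set of densities $f\ge1/K$ on $[0,1]$ such that $f,f',\ldots,f^{(s_0)}$ are bounded by $K$ and $|f^{(s_0)}(x)-f^{(s_0)}(y)|\le K|x-y|^{s-s_0}$. The minimax risk of domination tests at separation $\rho$ is
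$$
\mR_n(\rho):=\inf_{\text{domination tests}}\Bigl\{P_{H_o}(\text{reject})+\sup_{f\in\mH(s,K),\ \|f-1\|_1\ge\rho}P_f(\text{accept})\Bigr\}.
$$

\textbf{Our results can be summarized as follows.}
\begin{itemize}
\item The PICD test is inconsistent against every positive Lipschitz alternative (Proposition \ref{prop:picd}).
\item For $s>3/4$, we have $\mR_n(\rho_n\log n)\to0$ (Main Result 1).
\item For $s>1/4$, we have $\mR_n(\rho_n/\log^6n)\to1$ (Main Result 2).
\end{itemize}

Throughout, $\Lambda:=\log n$ and $n$ is large. Constants $C$, and those implied by $\lesssim$ and $\asymp$, never depend on $n$, and in Sections \ref{sec:sens} and \ref{sec:lower} they do not depend on the rule. Except in Section \ref{sec:picd}, proofs are carried out after stretching $(0,1]$ to $(0,n]$, so that the mean spacing is one.

\subsection{Domination Number and the Greedy Scan}

For an interval $I=(\alpha,\beta]$, let $T(I)$ be the number of sample points in $I$, and let $\g(I)$ be the domination number of the digraph they induce. Put $A(p):=\sup\{x:L(x)\le p\}$. Then $A(p)\ge p$, and $L(x)\le p$ iff $x\le A(p)$.

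The \emph{scan} of the points in $I$ is the usual greedy procedure. Start with $y_0=\alpha$. The \emph{opener} $p_j$ is the first point to the right of $y_{j-1}$, the \emph{prototype} $x_j$ is the last point in $[p_j,A(p_j)]$, and
$$y_j:=\max(A(p_j),R(x_j)).$$
The \emph{exit state} is the last pair $(p_j,x_j)$ if the last $y_j$ exceeds $\beta$, and is $\emptyset$ otherwise. This state is all that is needed to continue the scan into an adjacent interval, for which it is the \emph{entry state}: one first updates $x_j$ if there are new points to the left of $A(p_j)$, and then proceeds as before. The backward scan is defined by reflection.

\begin{lemma}
\label{lem:scan}
The number of openers is $\g(I)$. If $I_1$ and $I_2$ are adjacent, with $I_1$ on the left, then
$$e(I_1,I_2):=\g(I_1\cup I_2)-\g(I_1)-\g(I_2)\in\{0,-1\}.$$
Almost surely, $e(I_1,I_2)$ is a function of the exit states of the forward scan of $I_1$ and the backward scan of $I_2$.
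\end{lemma}

\noindent{\bf Proof:}
The prototype $x_j$ catches every point in $[p_j,y_j]$, so the prototypes dominate. A point $x$ that catches $p_j$ satisfies $x\le x_j$, hence $R(x)<p_{j+1}$. So no point catches two openers, and the first claim follows.

For the rest we may assume that both intervals contain points. Take the forward openers of $I_1$, ending with $p$, and the backward openers of $I_2$, ending with $p'$. If $p_j\ne p$, then $A(p_j)<p_{j+1}$, so only points of $I_1$ catch $p_j$, and they catch no later opener. The same holds on the other side. Hence $\{p,p'\}$ is the only pair of openers that a single point can catch. If no point catches both, then $e=0$. If one does, it can replace the two last prototypes $x$ and $x'$, and $e=-1$. By monotonicity, such a point exists iff $p'\in N(x)$ or $p\in N(x')$, and in that case the exit states are $(p,x)$ and $(p',x')$.
$\blacksquare$

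\section{The PICD Test under Smooth Alternatives}
\label{sec:picd}

The test of \cite{ceyhan20} uses $m\approx\sqrt n$ equal cells and $r=r^*=1/\max(c,1-c)$. The next result accounts for its low simulated power against smooth densities.

\begin{proposition}
\label{prop:picd}
Fix $c\in(0,1)$ and a positive Lipschitz density $f$ on $[0,1]$. Consider the PICD with $r=r^*$ and $m$ equal cells, where $m\to\infty$ and $m=o(n/\log n)$. Then the total variation distance between the laws of $\g_n$ under $f$ and under $H_o$ tends to zero.
\end{proposition}

\noindent{\bf Proof:}
With probability tending to one, every cell has at least $n/(Cm)$ points. Condition on such counts, so that the cells are independent. In a cell rescaled to $(0,1)$, the density $g$ is $1+O(1/m)$. By symmetry assume $c\le1/2$. A point dominates its cell iff it lies in $((1-c)X_{\max},c]$ or in $[c,c+(1-c)X_{\min})$.

Let $c<1/2$. The first interval is empty except with probability $O(e^{-n/(Cm)})$. Let the set $(0,t)\cup(c,c+(1-c)t)$ grow with $t$. Up to an exception of the same order, it meets a first point at some $t<c/2$, and the cell has domination number 2 iff that point is in the left component. Given $t$, this has probability
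$$\frac{g(t)}{g(t)+(1-c)g(c+(1-c)t)}=p+O(1/m),\qquad p=\frac1{2-c}.$$
For $c=1/2$, the corresponding event must also occur for the mirror image of the growing set. The two events are independent given the two meeting times, so the conclusion holds with $p=4/9$.

Thus each cell contributes $1+\BER(p+O(1/m))$, with $0<p<1$. Adding squared Hellinger distances shows that the law of $\g_n-m$ is within $o(1)$ of $\BIN(m,p)$ in total variation. This applies to $f\equiv1$ as well.
$\blacksquare$

\section{An ICD That Attains the Rate}
\label{sec:upper}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put
$$
B=\lceil n^{4/(12s+1)}\rceil,\qquad k=\lfloor (n/(B\Lambda))^{2/3}\rfloor,\qquad \ell=\frac n{Bk},\qquad \omega=\frac{\ell}{\sqrt k}\sim\Lambda .
$$
Define $t>0$ by $\phi(t)=1/(12\omega)$, and let $\tau=t\sqrt k$. Then $t\to\infty$ and $\tau=o(\ell)$.

Divide $(0,n]$ into $B$ blocks of length $k\ell$, and use the same rule in each block. In the block $(0,k\ell]$, let $x^+$ be the first of the grid points $(i-\frac12)\ell$, $1\le i\le k$, that is at least $x$. Put $x^*=(k-1)\ell+1+\tau$ and
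\begin{equation}
\label{eqn:rule}
L(x)=x,\qquad
R(x)=
\begin{cases}
\max(x+\ell-1,\;x^+) & \text{if } 0<x\le(k-\frac32)\ell,\\
(k-\frac12)\ell & \text{if } (k-\frac32)\ell<x\le x^*,\\
k\ell & \text{if } x^*<x\le k\ell .
\end{cases}
\end{equation}
This rule is monotone, and no arc joins different blocks. Let $G_n:=B(k+1)-\g_n$. Let $q_k$ be the probability that a sum of $k$ independent unit exponentials exceeds $k+\tau$.

\begin{theorem}
\label{thm:upper}
\textbf{(Main Result 1)}
Let $s>3/4$ and use the rule \eqref{eqn:rule}. Under $H_o$, the law of $G_n$ is within $o(1)$ of $\BIN(B,q_k)$ in total variation. The test that rejects when $G_n>Bq_k+\sqrt B\,\Lambda^{1/4}$ has size tending to $0$, and power tending to $1$ uniformly over $f\in\mH(s,K)$ with $\|f-1\|_1\ge\rho_n\log n$. In particular, $\mR_n(\rho_n\log n)\to0$.
\end{theorem}

\noindent{\bf Proof:}
The choice of parameters gives
\begin{equation}
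\label{eqn:par}
B^{-s}\le\rho_n,\qquad k\rho_n^2\asymp B^{-1/2}\Lambda^{-2/3},\qquad k\asymp B^{2s-1/2}\Lambda^{-2/3}\gg B .
\end{equation}
Here $A(p)=p$, so the scan moves from an opener $p$ to $R(p)$ and \emph{waits} for the next point. Let $C_1,\ldots,C_k$ be the consecutive cells of a block that end at its grid points. Each contains at most one opener, and there is at most one opener beyond $x^*$. So if $\nu$ is the number of openers in $(0,x^*]$, then $\nu\le k$, and the block has domination number at most $\nu+1$.

\emph{Step 1: Poisson sample.}
Consider a Poisson process with intensity $f(u/n)$ on $(0,n]$, and let $W$ be the total intensity of the set on which the scan waits. Then $\E W=\E\g_n=\E(\g_n-W)^2\le B(k+1)=o(n)$. Given the openers, the number of other points is Poisson with mean $n-W$. Conditioning on a total of $n$ points therefore multiplies the law of the openers by
$$P(\text{Poisson}(n-W)=n-\g_n)\big/P(\text{Poisson}(n)=n),$$
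with $W$ and $\g_n$ held fixed in the numerator. By Stirling's formula this ratio tends to 1 in probability, hence in $L^1$, uniformly in $f$. So we may work with the Poisson process.

We generate the waits in a block from iid unit exponentials $E_1,E_2,\ldots$, each giving the total intensity of one wait. The first wait uses $E_1$, and the wait that follows an opener in $C_i$ uses $E_{i+1}$. No variable is used twice. With probability at least $1-1/n$, the variables $E_1,\ldots,E_k$ are at most $2\Lambda$ in all blocks. Call this event $\Omega$.

\emph{Step 2: The null law.}
Let $S_j=\sum_{i\le j}(E_i-1)$. By the maximal Bernstein inequality, $\max_{j\le k}|S_j|\le\ell/8$ except with probability $2e^{-\omega^2/C}$. On that event, induction shows that the $j$th opener is at $(j-1)\ell+1+S_j$ for $j\le k$. Hence $\nu=k-\I(S_k>\tau)$. There is one further opener whenever $((k-\frac12)\ell,k\ell]$ contains a point. A union bound over the blocks proves the assertion about the null law, and Chebyshev's inequality gives the assertion about the size.

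\emph{Step 3: A lower bound on $k-\nu$.}
Let $f_i$ be the mean intensity on $((i-1)\ell,i\ell]$, and put
$$S=\sum_{i=1}^k(E_i/f_i-1).$$
On $\Omega$, the wait that uses $E_i$ has length at most $2K\Lambda\le\ell$ and lies within $2\ell$ of that interval. Its length is therefore $E_i/f_i$ up to an error $\eta/k$, where
$$\eta:=C\Lambda k\,(Bk)^{-\min(s,1)},\qquad \eta/\sqrt k=o(B^{-1/2}).$$
Let $W_1,\ldots,W_\nu$ be the lengths of the first $\nu$ waits. The $\nu$th opener lies between $\sum_jW_j+(\nu-1)(\ell-1)$ and $x^*$. Hence $\sum_j(W_j-1)\le\tau+(k-\nu)\ell$. Each of the $k-\nu$ remaining terms of $S$ is at most $\ell$. So on $\Omega$,
$$k-\nu\ \ge\ U:=\bigl\lceil (S-\tau-\eta)_+/(2\ell)\bigr\rceil .$$
Indexing the blocks by $b$, we obtain $G_n\ge\sum_bU_b$ on $\Omega$. The $U_b$ are independent, and $\Var U_b\le C$ because $\Var S\lesssim k\le\ell^2$.

\emph{Step 4: The mean of $U_b$.}
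For block $b$ let $z_b=\E S/\sqrt k$ and $d_b=k^{-1}\sum_i|f_i-1|$. Then $\Var S=k(1+O(d_b))$. Apply the Berry--Esseen theorem to $P(S>\tau+\eta)$, and use also $U\ge(S-\tau-\eta)/(2\ell)$. In view of \eqref{eqn:par}, this gives
$$
\E U_b\ge\psi(z_b)-Cd_b-o(B^{-1/2}),\qquad \psi(z):=\max\Bigl(\Phi(z-t),\frac{z-t-1}{2\omega}\Bigr).
$$
With the convex function $Q(z)=z_+^2/(1+z_+)$, we claim that
\begin{equation}
\label{eqn:tangent}
\psi(z)\ge\Phi(-t)+\phi(t)\bigl(z+Q(z)/4\bigr)\qquad\text{for all } z .
\end{equation}
For $z\le0$ this is convexity of $\Phi$ on the negative axis. For $0\le z\le t$, integrate $\phi(z-t)=\phi(t)e^{tz-z^2/2}\ge\phi(t)(1+z/2)$. For $z>t$, considering $z\le2\omega$ and $z>2\omega$ separately gives $\psi(z)\ge z/(4\omega)=3\phi(t)z$, which suffices since $\Phi(-t)\le\phi(t)$.

\emph{Step 5: Summing over the blocks.}
Let $\bar f_b$ be the mean of $f$ on block $b$, and let $\rho=\|f-1\|_1$. Since $1/x-1\ge1-x$, we have $z_b\ge\sqrt k(1-\bar f_b)$. Hence
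$$\sum_bz_b\ge0,\qquad \sum_b(z_b)_+\ge\frac{\sqrt k}2\sum_b|\bar f_b-1| .$$
A polynomial of degree at most $s_0$ with mean zero on each of $s_0+1$ adjacent blocks has $s_0+1$ zeros, so it vanishes. By equivalence of norms, the $L^1$ norm of any such polynomial on these blocks is controlled by its block means. Apply this to the Taylor polynomial of $f-1$, whose error is $O(B^{-s})$, and sum over all runs of $s_0+1$ blocks. We get $B^{-1}\sum_b|\bar f_b-1|\ge\rho/C-CB^{-s}\gtrsim\rho$.

Moreover $\sum_bd_b\le B\rho$, and $|q_k-\Phi(-t)|=o(B^{-1/2})$. So \eqref{eqn:tangent} and Jensen's inequality yield
$$
\sum_b\E U_b-Bq_k\ \ge\ \frac{B}{C\Lambda}\min(k\rho^2,\sqrt k\rho)-CB\rho-o(\sqrt B).
$$
By \eqref{eqn:par}, $\min(k\rho,\sqrt k)\gg\Lambda$, so the second term is negligible compared with the first. For $\rho\ge\rho_n\Lambda$, the first term is $\gtrsim\sqrt B\Lambda^{1/3}$. Since $\Var\sum_bU_b\lesssim B$, Chebyshev's inequality completes the proof.
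$\blacksquare$

\section{Sensitivity of the Domination Number to the Density}
\label{sec:sens}

\subsection{An Inequality for Jump Processes}

Let $\mS$ be a relatively open subset of $[\alpha,\beta)\times\mathbb Z$ with total length $|\mS|$. Its elements are called \emph{live} states. A particle at a live state $\xi=(u,z)$ moves to the right at unit speed. At a bounded rate, given by a kernel $J(\xi,\cdot)$, it draws a mark. The mark determines a destination $\zeta$, which is either a live state $(u',z')$ with $u'\ge u$ or a terminal state. On reaching the right end of a live interval, the particle also enters a terminal state.

We identify time with location. At time $u$ the particle is \emph{waiting} if it is passing through a live state $(u,z)$; otherwise it is in flight or has stopped. Let $\xi_u$ be its present state in the first case, and its destination in the second. For bounded functions $g$ and $b$, put
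$$F=g(\text{terminal state})+\int_{\text{waiting}}b(\xi_u)\,du,\qquad w(\xi)=\E_\xi F .$$
Define $\bar F$ in the same way from $|g|$ and $|b|$. We also write
$$
\mG b(\xi)=\E_\xi\int_{\text{waiting}}b(\xi_u)\,du,\qquad
D_pw(\xi)=\Bigl(\int|w(\zeta)-w(\xi)|^p\,dJ(\xi,\cdot)\Bigr)^{1/p}.
$$

\begin{lemma}
\label{lem:cube}
For every starting state $\xi$, we have $\mG D_{3/2}w(\xi)\le\bigl(|\mS|\cdot\E_\xi\bar F\cdot\E_\xi F^2\bigr)^{1/3}$.
\end{lemma}

\noindent{\bf Proof:}
Let $\pi(u,z)$ be the probability that the particle waits at $(u,z)$. The martingale $M_u=\E_\xi[F\mid\text{past at time }u]$ equals $w(\xi_u)$ plus the integral accumulated so far. It is absolutely continuous between jumps, and its jumps are those of $w(\xi_u)$. Its quadratic variation gives
\begin{equation}
\label{eqn:one}
\int_\mS\pi\,(D_2w)^2\le\E_\xi F^2 .
\end{equation}
We claim that also
\begin{equation}
\label{eqn:two}
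\int_\mS\pi^2\,D_1w\le\E_\xi\bar F .
\end{equation}
Suppose first that $b=0$. Run two independent particles from $\xi$, and let $Y=M-M'$ be the difference of their martingales. With $\sgn0=0$, the chain rule gives
$$
|Y_\beta|=\int\sgn(Y_{u-})\,dY_u+\sum_u\bigl(|Y_u|-|Y_{u-}|-\sgn(Y_{u-})(Y_u-Y_{u-})\bigr).
$$
The integral has mean zero, and every summand is nonnegative. When the particles wait at the same state, $Y_{u-}=0$ and the summand is the absolute size of the jump. These summands have total expectation $2\int\pi^2D_1w$. Since $\E|Y_\beta|\le2\E_\xi\bar F$, we obtain \eqref{eqn:two} in this case.

In general, $w=w^g+\int w^v\,dv$. Here $w^g$ comes from $g$ alone, and $w^v$ comes from stopping at time $v$ with the payoff $b(\xi_v)\I(\text{waiting at }v)$; it vanishes beyond $v$. Apply the case just proved to $w^g$ and to each $w^v$, and use the triangle inequality for $D_1$. This proves \eqref{eqn:two}.

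Finally, $D_{3/2}w\le(D_1w)^{1/3}(D_2w)^{2/3}$, so
$$\pi D_{3/2}w\le(\pi^2D_1w)^{1/3}\,\bigl(\pi(D_2w)^2\bigr)^{1/3}\cdot1 .$$
Integrate over $\mS$, and apply H\"older's inequality together with \eqref{eqn:one} and \eqref{eqn:two}.
$\blacksquare$

\subsection{Application to the Scan}

Fix a monotone rule and $\kappa\in\{0,1\}$, and put
$$Z(I):=\g(I)-\kappa T(I).$$
The value $\kappa=1$ will be needed for rules that leave many vertices isolated. By Lemma \ref{lem:scan},
\begin{equation}
\label{eqn:add}
Z(I_1\cup I_2)=Z(I_1)+Z(I_2)+e(I_1,I_2).
\end{equation}
When $I$ is scanned from a given entry state, the \emph{increment} is the number of openers in $I$ minus $\kappa T(I)$. It is within 1 of $Z(I)$, and equals $Z(I)$ for the entry state $\emptyset$. The \emph{output} is the pair formed by the increment and the exit state.

Let $h$ be measurable with $|h|\le1$. For $|\theta|\le1/2$, let $P_\theta$ be the law of a Poisson process with intensity $1+\theta h$. For $0<\ve\le1/2$ and $I\subseteq(0,n]$, put
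$$\delta(I):=\ve\Lambda^2(1+|I|)^{1/3}.$$
Below, $H$ is the Hellinger distance, and $\mL$ stands for a linear functional that depends on the rule, on $\kappa$ and on the intervals concerned.

\begin{proposition}
\label{prop:sens}
\begin{itemize}
\item[(i)] For adjacent intervals and $e=e(I_1,I_2)$, we have $|\E_\ve e-\E_0e-\ve\mL(h)|\lesssim\delta(I_1\cup I_2)^2$.
\end{itemize}
Suppose that $\Var_0Z(I)\le C_0\Lambda$ and $\delta=\delta(I)\le n^{-1/C_0}$. Then, with constants depending only on $C_0$:
\begin{itemize}
\item[(ii)] For every entry state, the law $\mu_\theta$ of the output of $I$ under $P_\theta$ satisfies
$$H^2\bigl(\tfrac12(\mu_\ve+\mu_{-\ve}),\mu_0\bigr)\lesssim\delta^4+n^{-10}.$$
\item[(iii)] With $Z=Z(I)$, we have
$$|\E_\ve Z-\E_0Z-\ve\mL(h)|\lesssim\Lambda^2\delta^2+n^{-3},\qquad |\Var_\ve Z-\Var_0Z|\le1,\qquad \E_\ve|Z-\E_\ve Z|^3\lesssim\Lambda^6 .$$
\end{itemize}
\end{proposition}

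The proof iterates Lemma \ref{lem:cube} and is given in Section \ref{sec:proof-sens}.

\section{The Lower Bound for All Monotone Rules}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
\textbf{(Main Result 2)}
Let $s>1/4$. For every sequence of monotone rules, there are probability measures $\Pi_n$ on $\{f\in\mH(s,K):\|f-1\|_1\ge\rho_n/\log^6n\}$ such that
$$\sup_j\Bigl|\int P_f(\g_n\le j)\,d\Pi_n(f)-P_{H_o}(\g_n\le j)\Bigr|\to0 .$$
In particular, $\mR_n(\rho_n/\log^6n)\to1$.
\end{theorem}

The next lemma, proved in Section \ref{sec:proof-count}, lets us pass from a fixed sample size to a Poisson sample.

\begin{lemma}
\label{lem:count}
Let $I_1\subseteq(0,n]$ be an interval with $|I_1|\ge n/2$. For every monotone rule there is $\kappa\in\{0,1\}$ with the following property. If the integers $t$ and $t'$ are within $\sqrt n$ of $|I_1|$, then for every entry state the laws of the increment of $I_1$ under $t$ and under $t'$ iid uniform points differ in total variation by at most $C|t-t'|/\sqrt n+Ce^{-n/C}$.
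\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:lower}:}
Put
$$\lambda=n^{(12s-3)/(12s+1)},\qquad B=\lfloor n/(\lambda\Lambda)\rfloor,\qquad M=B\lambda,\qquad \ve=\rho_n\Lambda^{-4}.$$
Then $B$ exceeds a positive power of $n$, $\rho_n=(\lambda/n)^s$, and
\begin{equation}
\label{eqn:balance}
B\rho_n^4\lambda^{4/3}\le1 .
\end{equation}
Let $I_0=(0,M]$ and $I_1=(M,n]$, and take $\kappa$ from Lemma \ref{lem:count}. Fix a smooth function $\chi\not\equiv0$ supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. Our alternatives are
$$f(x)=1+\ve h(nx),\qquad h(u)=\sum_{i=1}^Ba_i\,\chi(u/\lambda-i+1),$$
where $|a_i|\le1$, with equality for at least half of the indices. The H\"older norm of $f-1$ is $O(\ve/\rho_n)=o(1)$, and $\|f-1\|_1\gtrsim\ve M/n\asymp\rho_n\Lambda^{-5}$. So these densities are admissible.

\emph{Step 1: Poisson sample.}
Since $\g_n=Z((0,n])+\kappa n$, it suffices to compare the laws of $Z((0,n])$. Under $H_o$ and under each alternative, $T(I_0)\sim\BIN(n,M/n)$, and the other points are uniform on $I_1$. As $M=o(n)$, we have $T(I_0)-M=o_P(\sqrt n)$. By Lemma \ref{lem:count}, we may replace the sample in $I_1$ by $\lfloor n-M\rfloor$ uniform points independent of the sample in $I_0$. This changes the law of $Z((0,n])$ by $o(1)$ in total variation. We may then replace $T(I_0)$ by a Poisson variable with mean $M$, at a cost of at most $M/n$ (\cite{barbour}). So the sample in $I_0$ has law $P_0$ or $P_\ve$, and the sample in $I_1$ is independent of it and has the same law in all cases.

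\emph{Step 2: Distributing the variance.}
Let $\sigma^2=\Var_0Z(I_0)$, $m_u=\E_0[Z(I_0)\mid\text{sample in }(0,u]]$ and $v(u)=\Var_0m_u$. The function $v$ is continuous and increases from $0$ to $\sigma^2$. By \eqref{eqn:add}, $m_{u'}-m_u=Z((u,u'])-\E_0Z((u,u'])+O(1)$. Hence
\begin{equation}
\label{eqn:var}
\Var_0Z((u,u'])\le2(v(u')-v(u))+C .
\end{equation}
By passing to subsequences, we may treat the following two cases separately.

\emph{Case (A): $\sigma^2\le B$.}
On at least half of the intervals $((i-1)\lambda,i\lambda]$, the function $v$ increases by at most 2. By \eqref{eqn:var} and \eqref{eqn:balance}, Proposition \ref{prop:sens}(ii) applies to these intervals. For them let the $a_i$ be independent random signs, and for the others let $a_i=0$. This defines $\Pi_n$.

The successive outputs of the $B$ intervals form a Markov chain, both under $H_o$ and under the mixture. The transition laws either agree, or are $\mu_0$ and $\frac12(\mu_\ve+\mu_{-\ve})$. Integrating out the outputs from the last to the first shows that the Hellinger affinity of the two chains is at least the product of the least affinities of their transitions. So by \eqref{eqn:balance}, their squared Hellinger distance is
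$$\lesssim B\bigl(\ve^4\Lambda^8\lambda^{4/3}+n^{-10}\bigr)\lesssim\Lambda^{-8}.$$
Now $Z((0,n])$ is a function of these outputs and of the sample in $I_1$. Its two laws are therefore within $o(1)$ in total variation.

\emph{Case (B): $\sigma^2>B$.}
Choose $d$ with $\sigma^2/\Lambda\le2^d<2\sigma^2/\Lambda$. By \eqref{eqn:add}, one extra point changes $Z$ by a bounded amount. So the Poincar\'e inequality for Poisson processes (\cite{last}) gives $\sigma^2\lesssim M$, and thus $2^d\le M$.

Cut $I_0$ into $2^d$ consecutive intervals, called \emph{leaves}, on which $v(u)/\sigma^2+u/M$ increases by equal amounts. Each leaf $I$ has $\Var_0Z(I)\lesssim\Lambda$ by \eqref{eqn:var}, and $|I|\le2M2^{-d}\le2\Lambda\lambda$. So Proposition \ref{prop:sens}(iii) applies to it. Merging the leaves in pairs along a binary tree gives
\begin{equation}
\label{eqn:tree}
Z(I_0)=\sum_{\text{leaves }I}Z(I)+\sum_{j=0}^{d-1}\sum_{i=1}^{2^j}e_{j,i},
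\end{equation}
where the $e_{j,i}$ are the error terms of \eqref{eqn:add}. For fixed $j$ they depend on disjoint intervals, so they are independent. Hence the double sum has standard deviation $O(2^{d/2})=o(\sigma)$ under both $P_0$ and $P_\ve$.

It follows that the variances of the leaves add up to $\sigma^2(1+o(1))$ under $P_0$. By Proposition \ref{prop:sens}(iii), the same is true under $P_\ve$. Under either law their third absolute central moments add up to $O(2^d\Lambda^6)=o(\sigma^3)$. By Lyapunov's theorem, $(Z(I_0)-\E_\theta Z(I_0))/\sigma$ is asymptotically standard normal under $P_\theta$ for $\theta\in\{0,\ve\}$, whatever the $a_i$ are.

It remains to match the means. Apply parts (i) and (iii) of Proposition \ref{prop:sens} to the terms of \eqref{eqn:tree}. The linear parts add up to a linear form in $(a_1,\ldots,a_B)$. Choose an extreme point of the set of its zeros in $[-1,1]^B$. Such a point has at most one coordinate different from $\pm1$, so it is admissible. Let $\Pi_n$ be the point mass at the corresponding density.

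By concavity, the $2^j$ intervals at depth $j\le d$ satisfy $\sum(1+|I|)^{2/3}\lesssim2^{j/3}M^{2/3}$. Therefore
$$
|\E_\ve Z(I_0)-\E_0Z(I_0)|\lesssim\ve^2\Lambda^6\,2^{d/3}M^{2/3}+n^{-2}\lesssim\Lambda^{-2}\rho_n^2\,(\sigma B\lambda)^{2/3}+n^{-2}.
$$
Since $\sigma^{-1/3}<B^{-1/6}$, the first term on the right is at most $\sigma\Lambda^{-2}\rho_n^2\lambda^{2/3}B^{1/2}$. By \eqref{eqn:balance} this is $o(\sigma)$.

Thus $Z(I_0)$ has the same normal limit, with the same centering and the same scale $\sigma\to\infty$, under both laws. Finally, $Z((0,n])=Z(I_0)+Z(I_1)+O(1)$, where $Z(I_1)$ is independent of $Z(I_0)$ and has the same law in both cases. So the difference of the two distribution functions tends to zero uniformly.

In both cases every interval of integers has the same probability, up to $o(1)$, under $H_o$ and under the mixture. This gives the statement about $\mR_n$.
$\blacksquare$

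\section{Discussion and Conclusions}
\label{sec:disc}

For $s>3/4$, Main Results 1 and 2 identify $4s/(12s+1)$ as the exact minimax exponent of domination tests of uniformity. They also separate two causes of the low power reported by \cite{ceyhan20} for smooth alternatives. The inconsistency in Proposition \ref{prop:picd} is due to the PICD regions, under which the scan starts afresh in every cell. It disappears when the regions overlap as in \eqref{eqn:rule}, and the new test keeps a binomial null distribution. The remaining polynomial gap from the rate of \cite{ingster} is due to the domination number itself. No monotone rule and no choice of critical values removes it.

Several questions are not settled here. The two bounds differ by a power of $\log n$, and for $1/4<s\le3/4$ we have only the lower bound. The rule \eqref{eqn:rule} depends on $s$, and we make no claim about its performance in small samples. The lower bound concerns rules fixed in advance and one- or two-sided rejection regions. It does not cover rules drawn at random, rules with strictly nested regions, or procedures that combine the domination numbers of several digraphs. Our proofs also depend on the ordering of the line, and the corresponding rate in higher dimensions is open.

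\section*{SUPPLEMENTARY MATERIALS}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

\section{Proof of Proposition \ref{prop:sens}}
\label{sec:proof-sens}

\subsection{The Scan as a Jump Process}

Scan $I=(\alpha,\beta]$ under $P_\theta$, and record the increment $z$ accumulated so far. While the scan waits at $(u,z)$, an opener arrives at rate $1+\theta h(u)$. Put $a=\min(A(u),\beta)$, let $x$ be the last point in $[u,a]$, and let $y=\max(A(u),R(x))$. If $y<\beta$, the scan jumps to $(y,\,z+1-\kappa T([u,y]))$. Otherwise it stops, and its terminal state is the output. Since $y$ is a stopping time for the sample read from left to right, this is a process of the kind considered in Lemma \ref{lem:cube}. An entry state other than $\emptyset$ produces a random initial state through one step of the same form.

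We use two versions of this process.
\begin{itemize}
\item[(a)] The coordinate $z$ is dropped and only the exit state is recorded. Then $|\mS|=|I|$.
\item[(b)] We assume $\Var_0Z(I)\le C_0\Lambda$. The live states are those with $|z-\E_0Z((\alpha,u])|<\Lambda^2$. The process is sent to a terminal state $\dagger$ if it would wait at any other state, or if its final increment differs from $\E_0Z(I)$ by $\Lambda^2$ or more. Then $|\mS|\le3\Lambda^2|I|$.
\end{itemize}
In version (b), \eqref{eqn:add} and independence show that $\Var_0Z(I')\lesssim\Lambda$ for every subinterval $I'$ of $I$.

Fix $|\theta|\le1/2$. Let $l_i$ be the $i$th Taylor coefficient at $t=0$ of the likelihood ratio $dJ_{\theta+t}/dJ_\theta$ of the marks. We claim that the marks can be chosen so that
\begin{equation}
\label{eqn:score}
\|l_i\|_{L^3(J_\theta(\xi,\cdot))}\le C_i\Lambda^i\qquad\text{for all }\xi .
\end{equation}

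In version (a), and in version (b) with $\kappa=0$, take $x$ as the mark. The ratio is $\exp(-t\int_x^ah)$ times at most two factors of the form $1+th/(1+\theta h)$. So $|l_i|\le C_i(1+a-x)^i$, and $a-x$ is stochastically smaller than an exponential variable with mean 2.

In version (b) with $\kappa=1$, take as the mark the whole sample in $(u,a']$, where $a'=\min(R(a),\beta)$. It determines the destination. Any sample in $(u,a]$ is dominated by its last point, and any sample in $(a,a']$ by its first point. On each of these intervals $Z=-T+O(1)$, so the variance bound shows that their lengths are $O(\Lambda)$. Hence $|l_i|\le C_i(\Lambda+T((u,a']))^i$, and \eqref{eqn:score} follows.

The same arguments give \eqref{eqn:score} for the initial step.

\subsection{Derivatives of All Orders}

\begin{lemma}
\label{lem:deriv}
In either version, let $q(\theta)$ be the $P_\theta$-probability of a measurable set of terminal states. Put $\Delta=\Lambda^2(1+|I|)^{1/3}$ and $\alpha_j=(1+3^{-j})/2$. Then for $j\ge1$ and $|\theta|\le1/2$,
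$$|q^{(j)}(\theta)|\le C_j\,\Delta^j\,q(\theta)^{\alpha_j}.$$
\end{lemma}

\noindent{\bf Proof:}
Let $w^t(\xi)$ be the probability of the set under $P_{\theta+t}$, starting from $\xi$. It is the expectation of a bounded function of a finite Poisson process, so it is smooth in $t$, uniformly in $\xi$. Let $w_j$ be its Taylor coefficients at $t=0$. In what follows, $\mG$, $D_p$ and $\E_\xi$ refer to $P_\theta$.

Conditioning on the first jump gives $\partial_uw^t+\int(w^t(\zeta)-w^t(\xi))\,dJ_{\theta+t}=0$. Dynkin's formula under $P_\theta$ then yields
$$w^t-w^0=\mG\Bigl[\int(w^t(\zeta)-w^t(\xi))\,d(J_{\theta+t}-J_\theta)\Bigr].$$
Comparing coefficients, we get $w_j=\mG b_j$ for $j\ge1$, where $b_j=\sum_{i=1}^j\int l_i\,(w_{j-i}(\zeta)-w_{j-i}(\xi))\,dJ_\theta$. By \eqref{eqn:score} and H\"older's inequality,
\begin{equation}
\label{eqn:bj}
|b_j|\le\sum_{i=1}^jC_i\Lambda^i\,D_{3/2}w_{j-i}.
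\end{equation}
We prove by induction that, at every state,
\begin{equation}
\label{eqn:ind}
\mG|b_j|\le C_j\Delta^jw_0^{\alpha_j}\quad(j\ge1),\qquad
\mG D_{3/2}w_j\le C_j|\mS|^{1/3}\Delta^jw_0^{\alpha_{j+1}}\quad(j\ge0).
\end{equation}
The second bound for $j=0$ is Lemma \ref{lem:cube} for an indicator, as $\alpha_1=2/3$. The first bound for $j$ follows from \eqref{eqn:bj} and the second bound for smaller indices, because $\Lambda\le\Delta$, $\Lambda|\mS|^{1/3}\lesssim\Delta$, and $\alpha_j$ is decreasing.

For the second bound with $j\ge1$, let $\bar F=\int_{\text{waiting}}|b_j(\xi_u)|\,du$ and $V=\sup_u\mG|b_j|(\xi_u)$. As in \cite{garsia}, the Markov property gives
$$\E_\xi\bar F^2=2\,\E_\xi\int_{\text{waiting}}|b_j(\xi_u)|\,\mG|b_j|(\xi_u)\,du\le2\,\E_\xi[\bar FV],$$
so $\E_\xi\bar F^2\le4\E_\xi V^2$. The process $w_0(\xi_u)$ is a martingale ending in an indicator, and $2\alpha_j>1$. Hence the first bound in \eqref{eqn:ind} and Doob's inequality give $\E_\xi\bar F^2\le C_j\Delta^{2j}w_0(\xi)$. Also $\E_\xi\bar F\le C_j\Delta^jw_0(\xi)^{\alpha_j}$. Lemma \ref{lem:cube} now gives the second bound, since $(1+\alpha_j)/3=\alpha_{j+1}$.

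Finally, let $\nu$ be the law of the mark of the initial step. The $j$th Taylor coefficient of $q$ at $\theta$ is $\sum_{i=0}^j\int l_i\,w_{j-i}\,d\nu$. By \eqref{eqn:ind}, $|w_{j-i}|\le C_j\Delta^{j-i}w_0^{\alpha_j}$. Since $3\alpha_j/2\le1$, Jensen's inequality gives $\|w_0^{\alpha_j}\|_{L^{3/2}(\nu)}\le q(\theta)^{\alpha_j}$. H\"older's inequality and \eqref{eqn:score} complete the proof.
$\blacksquare$

\medskip
In particular, the $j$th derivative of the terminal law has total variation norm $O(\Delta^j)$. Its first derivative at $\theta=0$ is linear in $h$, because the Poisson score is $\sum h(X_i)-\int h$.

\subsection{Proof of Parts (i)--(iii)}

\emph{Part (i).}
By Lemma \ref{lem:scan}, $\E_\theta e$ is the integral of a bounded function against the product of two exit laws. Apply version (a) of Lemma \ref{lem:deriv} to $I_1$, and to $I_2$ with the reflected rule. The second derivative of $\E_\theta e$ is then $O(\Lambda^4(1+|I_1\cup I_2|)^{2/3})$, and Taylor's theorem gives (i).

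\emph{The state $\dagger$ is rare.}
We now use version (b). Let $V(u,u')=Z((u,u'])-\E_0Z((u,u'])$. By \eqref{eqn:add}, $V$ is additive up to $O(1)$ and has bounded jumps. Also $V(u,\cdot)$ is within $O(1)$ of the centered martingale obtained by conditioning $Z((u,\beta])$ on the sample read so far. By Doob's inequality, there is a constant $C$ such that for every $u$,
$$P_0\Bigl(\sup_{u'\le\beta}|V(u,u')|>C\Lambda^{1/2}\Bigr)\le1/2 .$$
Restart each time that this level is exceeded. To reach $\dagger$, the process needs $\gtrsim\Lambda^{3/2}$ restarts. So the strong Markov property gives $P_0(\dagger)\le\exp(-\Lambda^{3/2}/C)$.

Since $\ve\Delta=\delta$ and $\alpha_j>1/2$, Taylor's theorem and Lemma \ref{lem:deriv} give $P_{\pm\ve}(\dagger)\le C_j(P_0(\dagger)^{1/2}+\delta^j)$ for every $j$. Taking $j>11C_0$, we obtain
\begin{equation}
\label{eqn:dagger}
P_\theta(\dagger)\le n^{-10}\qquad\text{for }\theta\in\{0,\pm\ve\}.
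\end{equation}

\emph{Part (ii).}
By \eqref{eqn:dagger}, we may replace $\mu_\theta$ by the terminal law $\tilde\mu_\theta$ of version (b). By Lemma \ref{lem:deriv} with $\alpha_2=5/9$, the second Taylor coefficient of $\tilde\mu_\theta$ at $0$ has a density $g$ with respect to $\tilde\mu_0$, and $|\int_Eg\,d\tilde\mu_0|\lesssim\Delta^2\tilde\mu_0(E)^{5/9}$ for all $E$. Taking $E=\{\pm g>y\}$ gives $\tilde\mu_0(|g|>y)\lesssim(\Delta^2/y)^{9/4}$. Since $9/4>2$, it follows that $\int g^2d\tilde\mu_0\lesssim\Delta^4$.

The odd terms cancel in the mixture. So the density of $\frac12(\tilde\mu_\ve+\tilde\mu_{-\ve})$ is $1+\ve^2g+g_1$, where $\int|g_1|\,d\tilde\mu_0\lesssim\delta^4$ by the bound on the fourth derivative. Part (ii) now follows from the inequality
$$\bigl(\sqrt{1+x+y}-1\bigr)^2\le\min\bigl((x+y)^2,|x+y|\bigr)\le4x^2+2|y| .$$

\emph{Part (iii).}
Take the entry state $\emptyset$. Let $\tilde Z=Z-\E_0Z$ off $\dagger$, and $\tilde Z=0$ on $\dagger$, so that $|\tilde Z|\le\Lambda^2$. Since $|Z|\le T(I)$, the Cauchy--Schwarz inequality and \eqref{eqn:dagger} give
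$$\E_\theta\bigl[|Z-\E_0Z|^p;\dagger\bigr]\lesssim n^{p-5}\qquad\text{for } p=1,2,3\text{ and }\theta\in\{0,\ve\}.$$
This gives the bound on the third moment. By Lemma \ref{lem:deriv},
$$\E_\ve\tilde Z-\E_0\tilde Z=\ve\mL(h)+O(\Lambda^2\delta^2),\qquad \Var_\ve\tilde Z-\Var_0\tilde Z=O(\Lambda^4\delta)=o(1).$$
The other two bounds follow.
$\blacksquare$

\section{Proof of Lemma \ref{lem:count}}
\label{sec:proof-count}

Let the sample in $I_1$ be a Poisson process with unit intensity, and write $T=T(I_1)$. We shall find $\kappa$ and a $\sigma$-field $\mathcal F$ with two properties. First, the increment is $\mathcal F$-measurable. Second, off an event in $\mathcal F$ of probability $O(e^{-n/C})$, the law of $T$ given $\mathcal F$ is a translated Poisson or symmetric binomial law with variance at least $n/C$.

This suffices. For such laws, the point probabilities are $O(n^{-1/2})$ and their successive differences are $O(n^{-1})$. The same bounds hold for $P(T=t)$, which is also $\gtrsim n^{-1/2}$ in the range considered. Conditioning on $T=t$ multiplies the law on $\mathcal F$ by $P(T=t\mid\mathcal F)/P(T=t)$. Off the exceptional event, the values of this ratio at $t$ and $t'$ differ by $O(|t-t'|/\sqrt n)$. The exceptional event has conditional probability $O(\sqrt n\,e^{-n/C})$.

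Choose $\lfloor|I_1|/3\rfloor$ disjoint stretches of length 3 in $I_1$. Call a stretch \emph{closed} if there are no locations $x$ and $z$ with $z\in N(x)$ such that one is in its middle third and the other is outside the stretch. This depends only on the rule.

\emph{Case (1): At least half of the stretches are closed.}
Take $\kappa=1$. Call a closed stretch \emph{free} if its outer thirds are empty and its middle third has at most one point. Let $\mathcal F$ be generated by the set of free stretches and the sample outside them. A point in a free stretch is an isolated vertex, so it adds 1 to both $\g$ and $T$. Hence the increment is $\mathcal F$-measurable. Given $\mathcal F$, the counts in the free stretches are independent $\BER(1/2)$ variables. By Chernoff's bound, there are at least $n/C$ free stretches except with exponentially small probability.

\emph{Case (2): More than half of the stretches are not closed.}
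Take $\kappa=0$, and let $\mathcal F$ be generated by the openers and prototypes. Each opener is found by searching to the right from $y_{j-1}$, and each prototype by searching to the left from $A(p_j)$. Given $\mathcal F$, the other points therefore form a Poisson process on the set that was not searched. It remains to show that this set has length at least $n/C$.

In a stretch that is not closed, an outer third $V$ lies between two locations $x$ and $z\in N(x)$. Let $p\in V$. If $z>x$, then $R(p)\ge R(x)\ge\sup V$. If $z<x$, then $L(x)\le p$, so $A(p)\ge x\ge\sup V$. In both cases $V$ contains at most one opener, and hence at most two prototypes. So if $V$ contains at least four points, one of them is neither an opener nor a prototype.

By Chernoff's bound, there are $\gtrsim n$ such points except with exponentially small probability. Given $\mathcal F$, the total number of points that are neither openers nor prototypes is Poisson with mean equal to the unsearched length. So that length is $\gtrsim n$, again except with exponentially small probability.
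$\blacksquare$

\end{document}
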